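# LINEAR CONTEXTUAL BANDITS WITH A STEERABLE BLACK-BOX LLM: NEAR-OPTIMAL LONG-HORIZON REGRET WITHOUT EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bandit methods built on large language models (LLMs) often compute uncertainty from the model's embeddings, which a closed model does not disclose. We show that the embeddings need not be seen. Rewards are bounded and linear in hidden $d$-dimensional embeddings. The agent may only submit a linear head and logit biases, and read the name of the top-scoring candidate on the current list. For any sequence of lists fixed in advance, an efficient algorithm with $O(\log^2T)$ calls per round has expected regret $\tilde O(d\sqrt T+d^{9/2})$, whatever the list length. The leading term is that of LinUCB, and for long lists it is optimal even with full access to the embeddings. If the lists adapt to the interaction, two calls per round give regret $\tilde O(d^{3/2}\sqrt T+d^{7/2})$. The extra factor $\sqrt d$ is necessary: for exponentially long lists, $T\ge d^3$ and $d\gtrsim\log T$, even $T$ calls per round cannot remove it.

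## 1 INTRODUCTION

A common way to make an LLM explore is to freeze it, fit a linear head on its last-layer embeddings, and form confidence intervals from their covariance matrix. Anonymous (n.d.) build such a system for recommendation. Their stated limitation is that it requires a model that exposes its embeddings. They expect the main ideas to survive under restricted API access, but give no algorithm or guarantee for that case.

The difficulty is basic. Without embeddings there is no least-squares estimate, no covariance matrix and no confidence interval. Extracting one embedding coordinate by coordinate takes at least $d$ queries, and the embeddings change with every user. Treating the head as the variable of a zeroth-order optimization problem does not settle the matter either, because the expected reward is not concave in the head.

We study the same architecture with the embeddings kept by the provider. The agent submits a head and logit biases, and the model names one candidate. For long horizons we determine, up to logarithms, what this restriction costs.

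- **Lists fixed in advance.** With $O(\log^2T)$ calls per round we obtain regret $\tilde O(d\sqrt T+d^{9/2})$ (Theorem 1). The lists may shift arbitrarily, and no diversity or eigenvalue condition is needed.
- **Adaptive lists.** With two calls per round we obtain regret $\tilde O(d^{3/2}\sqrt T+d^{7/2})$ (Theorem 2).
- **Optimality.** For $T\ge d^3$ and $d\gtrsim\log T$, both leading terms are optimal in the worst case over list lengths. In the same range, if logit biases are replaced by plain greedy decoding, $d/2$ calls per round still leave regret $\Omega(d^{-1/6}T^{2/3})$ (Theorem 3).

**Paper Outline:** Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the algorithms and theorems, and Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

### 2.1 Contextual Bandits

With visible features, LinUCB has regret $\tilde O(d\sqrt T)$ even on adaptive lists (Abbasi-Yadkori et al., 2011), and this is optimal (Dani et al., 2008). Linear Thompson sampling selects actions by linear maximization and has regret $\tilde O(d^{3/2}\sqrt T)$ on arbitrary lists (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). It still reads the feature vector of every action it plays. Theorem 2 matches its leading term without features, and Theorem 1 improves that term by $\sqrt d$ on lists fixed in advance.

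The closest results restrict what a central learner is told. For i.i.d. contexts, Hanna et al. (2022) obtain $\tilde O(d\sqrt T)$ with about $5d$ bits per context, or with none if the context distribution is known. Under local privacy, Chen & Rakhlin (2025) obtain order $d^{3/2}\sqrt T$ in exponential time. Chen et al. (2025) obtain order $d^{5/2}\sqrt T$ efficiently for i.i.d. contexts. In these models a cooperating user sees the features and runs the learner's code on them. Dasarathy et al. (2026) consider i.i.d. low-rank features with randomly missing coordinates. We know of no earlier $\mathrm{poly}(d)\sqrt T$ guarantee for arbitrary lists that uses only rewards and a dimension-independent number of maximizers' names per round.

Several ingredients come from earlier work. Our mean and precision updates have the form used by Lattimore & György (2023) for convex bandits. They estimate the gradient and Hessian of one convex loss, whereas we take the two statistics from different functions. The Hessian of a smoothed support function appears in Abernethy et al. (2014). Layers that preserve independence are due to Auer (2002), and the two-sided comparison of true and estimated gaps follows Agarwal et al. (2014). Our adaptive lower bound hides an action aligned with the estimation error, an idea also used by Jin (2026) with visible features.

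### 2.2 LLM-Based Bandits

LLMs have supplied bandits with synthetic prior data (Alamdari et al., 2024) and pseudo-observations (Pershin et al., 2026). Anonymous (n.d.) and Yu et al. (2026) fit linear models to an LLM's hidden states. In all of these the bandit sees its own features. Sun et al. (2022) tune a closed model by submitting continuous vectors to it. Morris et al. (2024) and Carlini et al. (2024) use logit biases to compare hidden logits, and we borrow that device.

## 3 Preliminaries

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\|v\|_A^2=v^\top Av$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. The horizon is $T\ge2$, and $\Lambda=\log T$. The letter $C$ denotes absolute constants that may change between occurrences, and $\tilde O$ hides powers of $\Lambda$.

**Problem Formulation.** Round $t$ presents a list of $K\ge2$ items with hidden embeddings $e_{t,1},\dots,e_{t,K}\in\mathbb R^d$. A *call* consists of a head $x\in\mathbb R^d$ and biases $b\in(\mathbb R\cup\{-\infty\})^K$, not all $-\infty$. It returns

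$$\mathrm{LLM}_t(x,b)=\arg\max_{i\in[K]}\ \langle x,e_{t,i}\rangle+b_i,$$

with ties broken toward the smallest index. Biases of $-\infty$ restrict the list, and Gumbel biases reproduce sampling at a temperature. We omit $b$ when it is zero.

The agent makes at most $q$ calls about the current list, recommends an item $i_t$, and observes a reward $r_t$.

**Reward Model.** Mean rewards are linear in the embeddings, with an unknown parameter $\theta$. The gap of item $i$ under a head $x$ is

$$\Delta_{t,x}(i)=\max_k\langle x,e_{t,k}-e_{t,i}\rangle .$$

The expected regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{t,\theta}(i_t)$. We drop the index $t$ when discussing a single round.

## 4 Methodology

### 4.1 Uncertainty from Perturbed Heads

Take a center $c\in\mathbb R^d$ and a precision matrix $A\succ0$. Put $L=A^{-1/2}$, draw $g\sim\mathcal N(0,\mathbf I)$, and let $i(g)=\mathrm{LLM}(c+Lg)$. Our substitute for the embedding covariance is

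$$H=\mathbb E\big[g\,e_{i(g)}^\top\big]L. \tag{1}$$

This matrix is the Hessian of the model's Gaussian-smoothed top score, so comparisons of scores estimate it. It also satisfies

$$\mathbb E\big[g\,\langle\theta-w,e_{i(g)}\rangle\big]=HL^{-1}(\theta-w)\quad\text{for every }w.$$

Thus the agent's own perturbation can replace the unseen embedding in a regression step. Finally, $\operatorname{tr}H$ will bound the regret of exploring.

### 4.2 Calibration from Comparisons

Let $\mathrm{Compare}(x,i,j,u)=\mathbf 1\{\langle x,e_i-e_j\rangle>u\}$. It takes one call, with $b_i=0$, $b_j=u$ and all other biases $-\infty$. No call is needed if $i=j$. Our thresholds $u$ have densities, so ties have probability zero.

Set $\lambda=10^{-6}$ and $B=C_0\sqrt\Lambda$. Let $\pi$ be the density of the equal mixture of the uniform laws on $[0,B]$ and $[0,B\sqrt d]$. The absolute constant $C_0$ is large, and $C_1$ below is large relative to $C_0$.

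**Algorithm 1** Two updates of a state $(w,A)$, given a center $c$, a reference item $j$ and a step $\eta$

```
Fit(c, j, η):
    draw g ~ N(0, I) and U ~ Uniform[−B, B]
    i = LLM(c + A^(−1/2) g)
    ŷ = B · (2·Compare(w, i, j, U) − 1)
    recommend i, observe r, and set ξ = r − ŷ
    w ← w + η ξ A^(−1/2) g

Shape(c, j, η):
    draw g ~ N(0, I) and U ~ π
    x = c + A^(−1/2) g;   i = LLM(x)
    ζ = Compare(x, i, j, U) / π(U)
    A ← A + η ζ A^(1/2) (g gᵀ − I) A^(1/2)
```

### 4.3 Integration into Bandit Algorithms

Algorithm 2 keeps a sequence of states, called layers. Each layer explores around the estimate of the preceding one. It tests whether the model keeps its answer when the head is perturbed and that answer receives a small bonus. The round is used by the first layer at which the answer is unstable.

**Algorithm 2** Layered calibration

```
η = min{ 1/(Λ√T), d^(−7/2) Λ^(−6) } / C₁;   m = ⌈log₂ T⌉;   N = ⌈640 Λ⌉
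w[0] = 0;   for ℓ = 1..m:  w[ℓ] = 0,  A[ℓ] = λI,  ε[ℓ] = 2^(2−ℓ)
in each round:
    for ℓ = 1..m:
        c = w[ℓ−1];   j = LLM(c);   b = ε[ℓ] on item j and 0 elsewhere
        call LLM(c + A[ℓ]^(−1/2) g, b) for N independent g ~ N(0, I)
        if at least N/8 of the answers differ from j:
            apply Fit(c, j, η) and then Shape(c, j, η) to (w[ℓ], A[ℓ])
            end the round
    recommend LLM(w[m])
```

**Algorithm 3** Two-call calibration

```
η = min{ 1/(Λ²√(dT)), d^(−5/2) Λ^(−5) } / C₁;   w = 0;   A = λI
in each round, toss a fair coin:
    heads: run Fit(w, 1, 2η)
    tails: run Shape(w, 1, 2η) and recommend its item i
```

Both algorithms use $O(d^3+d^2\Lambda^2)$ arithmetic operations per round, independently of $K$.

### 4.4 Theoretical Analysis

**Assumption 1 (Linear rewards).** *We have $\|\theta\|\le1$, $\|e_{t,i}\|\le1$ and $r_t\in[-1,1]$. Given everything that precedes it, $r_t$ has mean $\langle\theta,e_{t,i_t}\rangle$. The list of round $t$ may depend on $\theta$ and on all earlier rounds.*

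**Assumption 2 (Lists fixed in advance).** *The embeddings and the reward distribution of every pair $(t,i)$ are fixed before the interaction, and rewards are drawn independently.*

**Theorem 1 (Lists fixed in advance).** *Under Assumptions 1 and 2, for every $K$, Algorithm 2 makes $O(\log^2T)$ calls per round and satisfies*

$$R_T\le C\big(d\sqrt T\log^3T+d^{9/2}\log^8T\big).$$

**Theorem 2 (Adaptive lists).** *Under Assumption 1, for every $K$, Algorithm 3 makes at most two calls per round and satisfies*

$$R_T\le C\big(d^{3/2}\sqrt T\log^3T+d^{7/2}\log^6T\big).$$

**Theorem 3 (Lower bounds).** *Let $T\ge d^3$, $d\ge C\log T$ and $1\le q\le T$. In each case below, every agent making at most $q$ calls per round suffers the stated regret in some environment satisfying Assumption 1. In (a), (b) and (e), the environment also satisfies Assumption 2.*

*(a) If $K=3^d$, then $R_T\ge d\sqrt T/100$, even when the embeddings are visible.*

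*(b) For every $K\ge2$, $R_T\ge d\sqrt{T/q}/100$.*

*(c) If $K=3^dT^8$, then $R_T\ge d^{3/2}\sqrt{T/\log T}/C$.*

*(d) If $K=11T^8$ and $q\le d/(C\log^2T)$, then $R_T\ge d^{3/2}\sqrt{T/q}/(C\log T)$.*

*(e) If $K=2$, $q\le d/2$ and all biases lie in $\{0,-\infty\}$, then $R_T\ge d^{-1/6}T^{2/3}/C$.*

Part (a) is the classical bound and is included for comparison. For $d\ge C\log T$, unrestricted list length and a budget of $C\log^2T\le q\le T$ calls per round, the minimax rates up to logarithms are as follows.

| | Visible embeddings | Black box |
|---|---|---|
| Lists fixed in advance, $T\ge d^7$ | $d\sqrt T$ | $d\sqrt T$ |
| Adaptive lists, $T\ge d^4$ | $d\sqrt T$ | $d^{3/2}\sqrt T$ |

Three further points follow. First, among agents with polylogarithmically many calls, the leading term of Theorem 1 is optimal at every list length. Second, by (d), matching LinUCB on adaptive lists of polynomial length requires $d/\mathrm{polylog}(T)$ calls per round, about the cost of extracting an embedding. Third, by (e), greedy answers alone are insufficient, because they say nothing about the scale of the scores.

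## 5 Conclusion

An agent can explore efficiently over embeddings that it never sees, using its own perturbations for regression and score comparisons for uncertainty. At long horizons and unrestricted list length, hiding the embeddings costs only logarithmic factors when the lists are fixed in advance. It costs a factor $\sqrt d$ when they adapt.

## Limitations

The provider must accept a linear head, so the results do not cover interfaces that accept only text. Rewards must be exactly linear in the embedding. The additive terms are large at current embedding sizes, and we do not claim that they are necessary. We do not determine the optimal regret with one call per round, or the exact dependence on $q$ for short lists. The paper contains no experiments.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

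J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

P. Alamdari, Y. Cao, and K. Wilson. Jump starting bandits with LLM-generated prior knowledge. arXiv:2406.19317, 2024.

Anonymous. Contextual bandits with LLM-derived priors and adaptive calibration. Manuscript under review, n.d.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

N. Carlini et al. Stealing part of a production language model. *ICML*, 2024.

F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

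F. Chen, J. Li, A. Rakhlin, and D. Simchi-Levi. Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115, 2025.

V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

G. Dasarathy, V. Gattani, and L. Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971, 2026.

O. Hanna, L. Yang, and C. Fragouli. Learning in distributed contextual linear bandits without sharing the context. arXiv:2206.04180, 2022.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.

J. Morris, W. Zhao, J. Chiu, V. Shmatikov, and A. Rush. Language model inversion. *ICLR*, 2024.

M. Pershin, I. Golovanov, P. Baltabaev, and N. Trankova. Calibration-gated LLM pseudo-observations for online contextual bandits. arXiv:2604.14961, 2026.

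T. Sun, Y. Shao, H. Qian, X. Huang, and X. Qiu. Black-box tuning for language-model-as-a-service. *ICML*, 2022.

S. Yu et al. OLIVIA: Online learning via inference-time action adaptation for decision making in LLM ReAct agents. arXiv:2605.11169, 2026.

## A Analysis of the Two Updates

In Appendices A–C we assume that $T\ge d$ and that $T$ exceeds a large absolute constant. Otherwise $R_T\le2T$ proves Theorems 1 and 2. Constants $C$ in intermediate estimates may depend on $C_0$ but not on $C_1$.

Put $Z=4B\sqrt d$ and $D=\sqrt{2/\lambda}$. Then $0\le\zeta\le Z/2$ and $|\xi|\le2B$. Both algorithms have $\eta Z<1$, so $A$ stays positive definite. If $A\succeq\lambda\mathbf I/2$, then $\|L\|\le D$.

For a single round, write

$$j^\circ=\mathrm{LLM}(c),\qquad \bar s=\mathbb E\,\Delta_{c+Lg}(j^\circ),\qquad \delta=A^{1/2}(\theta-w).$$

**Lemma 1 (Smoothed Hessian).** *The matrix $H$ in (1) is symmetric and positive semidefinite. Moreover:*

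*(a) $\mathbb E[\Delta_{c+Lg}(j)(gg^\top-\mathbf I)]=H$ for every fixed item $j$.*

*(b) $\operatorname{tr}H=\bar s+\mathbb E\Delta_c(i(g))$.*

*(c) $u^\top Hu\le\|u\|\,\|Lu\|$ for every $u$.*

*Proof.* The function $f(g)=\max_k\langle c+Lg,e_k\rangle$ is convex and Lipschitz, with gradient $Le_{i(g)}$ almost everywhere. Gaussian integration by parts gives $H=\mathbb E[f(g)(gg^\top-\mathbf I)]$. This is the Hessian at zero of the convex function $y\mapsto\mathbb Ef(y+g)$, so it is symmetric and positive semidefinite.

Subtracting an affine function from $f$ leaves the Hessian unchanged, which proves (a). For (b), take expectations in

$$\Delta_{c+Lg}(j^\circ)+\Delta_c(i(g))=\langle Lg,e_{i(g)}-e_{j^\circ}\rangle.$$

For (c), note that $u^\top Hu=\mathbb E[\langle u,g\rangle\langle e_{i(g)},Lu\rangle]$. ∎

**Lemma 2 (What the comparisons measure).** *Suppose $A\succeq\lambda\mathbf I/2$.*

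*(a) If $j=j^\circ$ or $\|c\|\le1+D$, then Shape satisfies $\|\mathbb E[\zeta(gg^\top-\mathbf I)]-H\|\le T^{-9}$. In the first case $\mathbb E\zeta^2\le\frac Z2\operatorname{tr}H$. In the second, $\mathbb E\zeta^2\le3B^2+\frac Z2\operatorname{tr}H$.*

*(b) Fit satisfies $\mathbb E[\xi g]=H\delta+\beta$, where $\|\beta\|^2\le\mathbb E\big(|\langle w,e_{i(g)}-e_j\rangle|-B\big)_+^2$.*

*Proof.* (a) Shape compares $U$ with $s=\Delta_{c+Lg}(j)\ge0$. Hence

$$\mathbb E[\zeta\mid g]=\min\{s,B\sqrt d\},\qquad \mathbb E[\zeta^2\mid g]\le2B^2+\tfrac Z2(s-B)_+ .$$

In both cases $s\le2(1+D)+2D\|g\|$. For large $C_0$, Gaussian tails give $\mathbb E(s-B\sqrt d)_+^2\le T^{-20}$. Lemma 1(a) and Cauchy–Schwarz, applied to each quadratic form, prove the first claim.

If $j=j^\circ$, then $\mathbb E\zeta^2\le\frac Z2\bar s\le\frac Z2\operatorname{tr}H$. In the second case,

$$s=\Delta_{c+Lg}(j^\circ)+\langle c+Lg,e_{j^\circ}-e_j\rangle.$$

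The last term is Gaussian with mean at most $2(1+D)$ and standard deviation at most $2D$. So $\mathbb E(s-B)_+\le\bar s+T^{-10}$, and the variance bound follows.

(b) Given $g$, the mean of $\hat y$ is $\langle w,e_{i(g)}-e_j\rangle$ clipped to $[-B,B]$. Without clipping we would have $\mathbb E[\xi\mid g]=\langle\theta-w,e_{i(g)}\rangle+\langle w,e_j\rangle$, and hence $\mathbb E[\xi g]=H\delta$. The clipping error is bounded using $\|\mathbb E[Xg]\|^2\le\mathbb EX^2$. ∎

The next lemma shows that the noisy precision matrix tracks an increasing one. Let $\mathbb E_t$ denote conditional expectation in a filtration. Starting from $A_1=\bar A_1=\lambda\mathbf I$, consider

$$A_{t+1}=A_t+\eta\zeta_tA_t^{1/2}(g_tg_t^\top-\mathbf I)A_t^{1/2},\qquad \bar A_{t+1}=\bar A_t+\eta A_t^{1/2}H_tA_t^{1/2}.$$

Here $g_t$ is conditionally standard Gaussian and $\zeta_t\in[0,Z]$. The matrix $H_t$ is predictable, and is either zero or of the form (1) with precision $A_t$. Define $G_t\succeq0$ by $\bar A_{t+1}=\bar A_t^{1/2}(\mathbf I+G_t)\bar A_t^{1/2}$.

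**Lemma 3 (Tracking).** *Suppose that, whenever $A_t\succeq\lambda\mathbf I/2$,*

$$\|\mathbb E_t[\zeta_t(g_tg_t^\top-\mathbf I)]-H_t\|\le T^{-9},\qquad \mathbb E_t\zeta_t^2\le V+Z\operatorname{tr}H_t.$$

*Let $\rho\in[1/T,1/2]$ satisfy*

$$\eta^2VTd\Lambda^3+\eta Zd^2\Lambda^4\le\rho^2/C_2 \tag{2}$$

*for a sufficiently large constant $C_2$. Let $\tau$ be the first $t\le T$ at which $(1-\rho)\bar A_t\preceq A_t\preceq(1+\rho)\bar A_t$ fails, or $T+1$ if there is none. Then $\Pr(\tau\le T)\le T^{-3}$. Moreover, always,*

$$\max_{t<\tau}\|G_t\|\le\frac1{100},\qquad \sum_{t<\tau}\operatorname{tr}G_t\le6d\Lambda,\qquad \sum_{t<\tau}\operatorname{tr}H_t\le\frac{12d\Lambda}{\eta}. \tag{3}$$

*Proof.* **Deterministic bounds.** Let $t<\tau$ and $\|v\|=1$. By Lemma 1(c),

$$\|v\|^2_{\bar A_{t+1}}\le\|v\|^2_{\bar A_t}+\eta\|v\|_{A_t}\le(\|v\|_{\bar A_t}+1)^2.$$

Thus $\lambda\mathbf I\preceq\bar A_t\preceq4T^2\mathbf I$ for $t\le\tau$. For $t<\tau$ we also have $\|G_t\|\le2\eta D\le1/100$ and $\operatorname{tr}G_t\ge\frac\eta2\operatorname{tr}H_t$. Finally,

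$$\tfrac12\sum_{t<\tau}\operatorname{tr}G_t\le\sum_{t<\tau}\log\det(\mathbf I+G_t)\le d\log(4T^2/\lambda)\le3d\Lambda.$$

This proves (3).

**One direction.** Fix a unit vector $v$. For $t<\tau$, put

$$u_t=\frac{A_t^{1/2}v}{\|v\|_{A_t}},\qquad Y_t=\langle g_t,u_t\rangle^2-1,\qquad X_t=\eta\,\frac{\|v\|_{A_t}^2}{\|v\|_{\bar A_t}^2}\,\big(\zeta_tY_t-u_t^\top H_tu_t\big).$$

Set $X_t=0$ for $t\ge\tau$. Let $\mu=160d\Lambda/\rho$. By (2), $2\mu\eta Z\le1/\Lambda$. Using $e^y\le1+y+y^2e^{|y|}$ and then splitting at $|Y_t|=40\Lambda$, we get for $t<\tau$

$$\begin{aligned}\log\mathbb E_te^{\pm\mu X_t}&\le2\mu T^{-9}+4\mu^2\eta^2\,\mathbb E_t\big[\zeta_t^2Y_t^2e^{|Y_t|/\Lambda}\big]\\&\le2\mu T^{-9}+C\mu^2\eta^2\big(\Lambda^2\mathbb E_t\zeta_t^2+T^{-1}\big).\end{aligned}$$

By (3), $\sum_{t<\tau}\mathbb E_t\zeta_t^2\le VT+12Zd\Lambda/\eta$. By (2), the right-hand sides above therefore sum to at most $\mu\rho/16$. Ville's maximal inequality shows that every partial sum of the $X_t$ is at most $\rho/8$ in absolute value, except with probability $2e^{-10d\Lambda}$.

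For $t\le\tau$ we have $v^\top(A_t-\bar A_t)v=\sum_{s<t}\|v\|^2_{\bar A_s}X_s$. The weights are nondecreasing, so summation by parts gives

$$|v^\top(A_t-\bar A_t)v|\le\tfrac\rho4\|v\|^2_{\bar A_t}. \tag{4}$$

**All directions.** Take a $T^{-5}$-net of the sphere with at most $e^{6d\Lambda}$ points. With probability at least $1-T^{-3}$, (4) holds on the net for all $t\le\tau$. This implies $\|A_t-\bar A_t\|\le4T^2$, so (4) extends to all unit vectors with an additive error $CT^{-3}\le\rho\lambda/2$. The two-sided matrix inequality then holds at $t=\tau$, which forces $\tau=T+1$. ∎

## B Proof of Theorem 1

In a given round, call a head $c$ *$\varepsilon$-accurate* if every item $k$ satisfies

$$\Delta_\theta(k)\le2\Delta_c(k)+\varepsilon\qquad\text{and}\qquad\Delta_c(k)\le2\Delta_\theta(k)+\varepsilon.$$

The zero head is $2$-accurate.

**Lemma 4 (Promotion).** *Let $c$ be $\varepsilon$-accurate and $j=\mathrm{LLM}(c)$. If*

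$$|\langle\theta-w,e_k-e_j\rangle|\le\tfrac1{16}\big(\varepsilon+\Delta_c(k)\big)\quad\text{for all }k, \tag{5}$$

*then $w$ is $\varepsilon/2$-accurate.*

*Proof.* Put $E(k)=\langle\theta-w,e_k-e_j\rangle$, so that $|E(k)|\le(\varepsilon+\Delta_\theta(k))/8$. Let $k^*$ and $k'$ be best items under $\theta$ and $w$. Then

$$\Delta_\theta(k)\le\Delta_w(k)+E(k^*)-E(k)\le\Delta_w(k)+\varepsilon/4+\Delta_\theta(k)/8.$$

Hence $\Delta_\theta(k)\le\frac87\Delta_w(k)+\frac27\varepsilon$. In particular $\Delta_\theta(k')\le\frac27\varepsilon$, and so

$$\Delta_w(k)\le\Delta_\theta(k)-E(k')+E(k)\le\tfrac98\Delta_\theta(k)+\tfrac27\varepsilon.\qquad∎$$

Fix a layer $\ell$ and suppress its index. A round is *active* if it updates this layer. In other rounds set $H_t=0$ and $\zeta_t=0$. By Lemma 2(a) and the choice of $\eta$, Lemma 3 applies with $V=0$ and $\rho=1/(7\sqrt{d\Lambda})$. Let $\tau$ be its stopping time.

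If round $t$ reaches the layer, let $p_t$ be the conditional probability that one test call returns an item other than $j$.

**Lemma 5 (A stable answer certifies the estimate).** *With probability at least $1-T^{-3}$, inequality (5) holds with $\varepsilon=\varepsilon_\ell$ in every round $t<\tau$ that reaches the layer and has $p_t\le1/4$.*

*Proof.* **Step 1: conditioning.** For every round and layer, draw in advance independent inputs for the test, for Shape and for Fit. The inputs for Fit include a reward for each item. By Assumption 2, this does not change the law of the interaction.

Let $\mathcal G$ be generated by all inputs of layers $1,\dots,\ell-1$, together with the test and Shape inputs of layer $\ell$, over all rounds. Later layers never affect earlier ones. Neither the test nor Shape uses the layer's own estimate $w$. Hence $\mathcal G$ determines which rounds reach the layer, which are active, and all of $c_t,j_t,p_t,A_t,H_t$ and $\tau$.

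We condition on $\mathcal G$ for the rest of the proof. The Fit inputs of layer $\ell$ keep their original law.

**Step 2: a stable linear recursion.** In an active round, write the Fit statistic as $\xi_tg_t=H_t\delta_t+\beta_t+n_t$. Here $\beta_t$ is the bias from Lemma 2(b), and $n_t$ is a martingale difference. Set $\beta_t=n_t=0$ in other rounds. With $P_t=\mathbf I-\eta L_tH_tL_t^{-1}$,

$$\theta-w_{t+1}=P_t(\theta-w_t)-\eta L_t(\beta_t+n_t).$$

Fix $t<\tau$ and put $M=\bar A_t^{1/2}A_t^{-1}\bar A_t^{1/2}$, so that $\|M-\mathbf I\|\le2\rho$ and $\|M\|\le2$. For any vector $z$, let $y=\bar A_t^{1/2}z$, $a=\|G_t^{1/2}y\|$ and $\gamma=\|G_t\|\le1/100$. Then

$$\begin{aligned}\|P_tz\|^2_{\bar A_{t+1}}&=\|y-MG_ty\|^2+\|G_t^{1/2}(y-MG_ty)\|^2\\&\le\|y\|^2-2a^2+4\rho\sqrt\gamma\,a\|y\|+4\gamma a^2+(1+2\gamma)^2a^2\\&\le\|y\|^2-a^2/2+4\rho\sqrt\gamma\,a\|y\|\\&\le(1+8\rho^2\gamma)\|z\|^2_{\bar A_t}.\end{aligned}$$

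By (3), any product of these factors is at most $e^{48\rho^2d\Lambda}\le4$. Unroll the recursion, and convert norms using $A_t\preceq\frac32\bar A_t$ and $\bar A_{s+1}\preceq2.02A_s$. For $t<\tau$ this gives

$$\delta_t=z_t-\eta\sum_{s<t}Q_{t,s}\beta_s-S_t,\qquad S_t=\eta\sum_{s<t}Q_{t,s}n_s. \tag{6}$$

The vector $z_t$ and the matrices $Q_{t,s}$ are determined by $\mathcal G$, with $\|z_t\|\le4\sqrt\lambda$ and $\|Q_{t,s}\|\le4$.

**Step 3: comparison with a Gaussian.** Let $\Phi$ be nonnegative and convex, and let $\varsigma$ be an independent random sign. Conditionally on the past, symmetrization gives

$$\mathbb E\Phi(n_s)\le\mathbb E\Phi(2\varsigma\xi_sg_s)\le\mathbb E\Phi(4B\varsigma g_s)=\mathbb E\Phi(4Bg_s).$$

The second inequality holds because $|\xi_s|\le2B$ and $u\mapsto\mathbb E_\varsigma\Phi(u\varsigma g_s)$ is even and convex.

Replace the $n_s$ in $S_t$ one at a time, starting with the last, by independent Gaussians. The resulting sum has covariance at most $\alpha^2\mathbf I$, where

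$$\alpha=16B\eta\sqrt T\le\frac{16C_0}{C_1\sqrt\Lambda}.$$

Therefore, for every nonnegative convex $\Phi$,

$$\mathbb E\Phi(S_t)\le\mathbb E\Phi(\alpha g). \tag{7}$$

**Step 4: the bias.** For an active round $t<\tau$, define

$$\chi_t=\mathbb E_t\big(|\langle L_tS_t,e_{i(g_t)}-e_j\rangle|-B/2\big)_+^2 .$$

Given $\mathcal G$, the item $i(g_t)$ is independent of $S_t$. So (7) and $\|L_t\|\le D$ yield $\mathbb E\chi_t\le T^{-10}$. With probability at least $1-T^{-5}$, all $\chi_t$ are at most $T^{-4}$.

On this event $\|\beta_t\|\le T^{-2}$ for all $t<\tau$, by induction. Indeed, if the earlier biases obey this bound, then (6) and $w_t=\theta-L_t\delta_t$ give $\|w_t-L_tS_t\|\le1+D\le B/4$. Lemma 2(b) then gives $\|\beta_t\|^2\le\chi_t$.

**Step 5: using the test.** Fix a round as in the statement and define the seminorm

$$\nu(v)=\max_k\frac{|\langle L_tv,e_k-e_j\rangle|}{\varepsilon+\Delta_c(k)}.$$

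It is determined by $\mathcal G$, and (5) says that $\nu(\delta_t)\le1/16$.

If the test calls with $g$ and $-g$ both return $j$, then $\nu(g)\le1$. Thus $\Pr(\nu(g)\le1)\ge1/2$. Each slab defining the unit ball of $\nu$ has Gaussian measure at least $1/2$, and hence half-width at least $2/3$. So $\nu\le\frac32\|\cdot\|$.

Gaussian concentration about the median now gives $\mathbb E\exp(\nu(g)^2/C)\le2$. By (7), for large $C_1$,

$$\Pr\big(\nu(S_t)>1/32\big)\le2e^{-1/(C\alpha^2)}\le T^{-5}.$$

Outside this event and the exceptional event of Step 4, (6) gives

$$\nu(\delta_t)\le\tfrac32\big(4\sqrt\lambda+4/T\big)+\tfrac1{32}\le\tfrac1{16}.$$

A union bound over $t$ completes the proof. ∎

*Proof of Theorem 1.* Call round $t$ *good* if the following hold:

1. $t<\tau$ for every layer.
2. The active layer, if there is one, has $p_t\ge1/16$.
3. Every layer that the round passes has $p_t\le1/4$ and satisfies (5).

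Goodness is determined before Fit makes its draws. By Hoeffding's inequality, a given test violates its condition on $p_t$ with probability at most $e^{-2N/256}\le T^{-5}$. Together with Lemmas 3 and 5, this shows that all rounds are good with probability at least $1-3mT^{-3}$.

In a good round, Lemma 4 shows inductively that the center of every layer $\ell$ reached is $\varepsilon_\ell$-accurate. If the round passes all layers, its regret is at most $\varepsilon_m/2\le2/T$.

Otherwise some layer $\ell$ is active. A test call can return an item other than $j$ only if $\Delta_{c+Lg}(j)\ge\varepsilon_\ell$. Hence $\bar s\ge p_t\varepsilon_\ell\ge\varepsilon_\ell/16$. By Lemma 1(b), the conditional expected regret is at most

$$2\,\mathbb E\Delta_c(i(g))+\varepsilon_\ell\le2\,\mathbb E\Delta_c(i(g))+16\bar s\le16\operatorname{tr}H_t.$$

Summing (3) over the layers gives $R_T\le192\,md\Lambda/\eta+C$, which is the stated bound. Each round uses at most $m(N+1)+4$ calls. ∎

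## C Proof of Theorem 2

Here the center is $c=w$.

**One round.** Suppose $\|\delta\|\le1/3$. For every item $k$,

$$\bar s\ge\mathbb E\big(\langle Lg,e_k-e_{j^\circ}\rangle-\Delta_w(k)\big)_+\ge\frac{\|L(e_k-e_{j^\circ})\|}{\sqrt{2\pi}}-\Delta_w(k).$$

Hence $|\langle\theta-w,e_k-e_{j^\circ}\rangle|\le\bar s+\Delta_w(k)$. If $k^*$ is optimal for $\theta$, then

$$\Delta_\theta(k)=\Delta_w(k)-\Delta_w(k^*)+\langle\theta-w,e_{k^*}-e_k\rangle\le2\bar s+2\Delta_w(k).$$

By Lemma 1(b), the expected regret of the round is at most $2\operatorname{tr}H$.

**The precision matrix.** For the analysis, freeze the state at the first time $\tau'$ at which $\|\delta_t\|>1/3$, and set $H_t=\zeta_t=0$ from then on. Before that time, let $\zeta_t=2\zeta$ on tails and $\zeta_t=0$ on heads.

If $t<\tau'$ and $A_t\succeq\lambda\mathbf I/2$, then $\|w_t\|\le1+D\le B/2$. Lemma 2 therefore gives $\beta_t=0$, and it gives the hypotheses of Lemma 3 with $V=6B^2$. Our step size satisfies (2) with $\rho=1/2$. Let $\tau$ be the stopping time of Lemma 3 and put $\sigma=\min\{\tau,\tau'\}$.

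**The estimation error.** For $t<\sigma$, the increment $W_t=\|\delta_{t+1}\|^2-\|\delta_t\|^2$ equals

$$W_t=\begin{cases}-4\eta\xi\langle g,\delta_t\rangle+4\eta^2\xi^2\|g\|^2&\text{on heads},\\ 2\eta\zeta\big(\langle g,\delta_t\rangle^2-\|\delta_t\|^2\big)&\text{on tails}.\end{cases}$$

By Lemma 2,

$$\begin{aligned}\mathbb E_tW_t&\le-2\eta\,\delta_t^\top H_t\delta_t+\eta\,\delta_t^\top H_t\delta_t+8\eta^2B^2d+T^{-9}\le8\eta^2B^2d+T^{-9},\\ \mathbb E_tW_t^2&\le C\big(\eta^2B^2+\eta^4B^4d^2+\eta^2Z\operatorname{tr}H_t\big).\end{aligned}$$

Let $\mu=100\Lambda$. By (3) and the choice of $\eta$, every partial sum of $\mathbb E_tW_t+\mu\mathbb E_tW_t^2$ over $t<\sigma$ is at most $0.01$. By Gaussian tails, except with conditional probability $T^{-4}$,

$$W_t\le C\eta Z\Lambda+C\eta^2B^2d\Lambda\le1/\mu .$$

The truncated increment $W_t'=\min\{W_t,1/\mu\}$ satisfies

$$\mathbb E_te^{\mu W_t'}\le\exp\big(\mu\mathbb E_tW_t+\mu^2\mathbb E_tW_t^2\big).$$

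Ville's inequality then shows that, with probability at least $1-2T^{-3}$,

$$\|\delta_t\|^2\le\lambda+0.01+3\Lambda/\mu<1/9\qquad\text{for all }t\le\sigma.$$

On this event $\sigma=\tau$, so $\Pr(\sigma\le T)\le3T^{-3}$. The one-round bound and (3) give $R_T\le24d\Lambda/\eta+6T^{-2}$. ∎

## D Proof of Theorem 3

Each construction is a random environment that does not depend on the agent's random seed. It therefore suffices to bound the average regret of deterministic agents. The hypotheses let us assume that $d$ and $T$ are large.

In parts (a)–(d), rewards are $\pm1$, and $\theta$ is drawn from $\mathcal N(0,\mathbf I/(2d))$ conditioned on the unit ball. Then $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|^2\ge0.4$.

**Lemma 6 (The posterior moves slowly).** *Suppose that in each round the agent first sees data that are conditionally independent of $\theta$ given its past observations. Suppose its observations then determine a vector $a_t$, with $\|a_t\|\le1/2$, such that $r_t$ has mean $\langle\theta,a_t\rangle$ given those observations and $\theta$. Let $m_t$ be the posterior mean before round $t$. Then $\mathbb E\|m_t\|^2\le d^{-2}\sum_{s<t}\mathbb E\|a_s\|^2$. Under the posterior,*

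$$\Pr\big(\langle x,\theta-m_t\rangle>u\|x\|\big)\le e^{-du^2}\qquad\text{for all }x\text{ and }u\ge0. \tag{8}$$

*Proof.* On the unit ball, the posterior density is proportional to $e^{-d\|\theta\|^2}\prod_{s<t}(1+r_s\langle\theta,a_s\rangle)$. A density proportional to $e^{-d\|\theta\|^2}$ times a log-concave function has covariance at most $\mathbf I/(2d)$ (Brascamp & Lieb, 1976). This also applies to every exponential tilt of the posterior. Integrating the resulting bound on the second derivative of the log-moment generating function gives (8).

If $\Sigma_t$ is the posterior covariance, Bayes' rule gives

$$m_{t+1}-m_t=\frac{r_t\Sigma_ta_t}{1+r_t\langle m_t,a_t\rangle}.$$

These martingale increments have norm at most $\|a_t\|/d$, and $m_1=0$. ∎

We use three standard facts about a uniform unit vector $u\in\mathbb R^d$.

- It is sub-Gaussian with variance proxy $1/d$.
- Since $\mathbb Eu_1^2=1/d$ and $\mathbb Eu_1^4\le3/d^2$, the Hölder and Paley–Zygmund inequalities give $\mathbb E|u_1|\ge1/(2\sqrt d)$ and $\Pr(u_1\ge1/(2\sqrt d))\ge3/32$.
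- The sphere has a $1$-net of at most $3^d$ points, so $\Pr(u_1\ge1/2)\ge3^{-d}$.

**Part (a).** Use a fixed $1$-net scaled by $R=d/(10\sqrt T)$, repeating items if necessary. The best item earns at least $R\|\theta\|/2$. By Lemma 6, the agent earns at most $R\,\mathbb E\|m_t\|\le R/10$ on average. The regret is at least $RT/10$.

**Random lists.** Suppose the lists are independent of each other and of $\theta$, and each embedding is uniform on the sphere of radius $R\le1/2$. Lemma 6 applies with $a_t$ equal to the conditional mean of $e_{t,i_t}$ given the round's answers.

Given the past, a sequence of answers of probability $p$ fixes $i_t$. By sub-Gaussianity and Jensen's inequality, it has $\|a_t\|^2\le2R^2\log(1/p)/d$. If each call has at most $n$ possible answers, averaging gives

$$\mathbb E\|a_t\|^2\le R^2\psi\qquad\text{for any }\psi\ge\min\{1,\,2q\log n/d\}.$$

We always take $R=d/(10\sqrt{\psi T})$ with $\psi\ge1/d$. Then $R\le1/2$ because $T\ge d^3$, and $\mathbb E\|m_t\|^2\le0.01$.

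**Part (b).** Let $e_{t,1}$ be uniform on the sphere of radius $R$, and let all other embeddings equal $-e_{t,1}$. Each call has at most two possible answers, so we may take $\psi=2q/d$.

Put $\omega=R\,\mathbb E|u_1|$. The best item earns $\omega\mathbb E\|\theta\|\ge0.4\omega$ on average. The agent earns at most $\mathbb E|\langle m_t,e_{t,1}\rangle|\le0.1\omega$. The regret is at least $0.3\omega T\ge d\sqrt{T/q}/100$.

The next two parts use the fact that a low-scoring item is hard to find, whatever biases are used.

**Lemma 7 (Hiding one item).** *Let $e_1,\dots,e_K$ be i.i.d., with $K\ge3$ and $\Pr(\langle x,e_1\rangle\ge h\|x\|)\ge p$ for all $x$. A deterministic strategy makes $n$ adaptive calls. Let $J$ be an independent uniform position. Except with probability $5n^2\log K/(pK)$, both of the following hold:*

- *No call returns $J$.*
- *All answers are unchanged if $e_J$ is replaced by any $v$ that satisfies $\langle x,v\rangle\le h\|x\|$ for every head $x$ used.*

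*Proof.* For a call $(x,b)$, order the positions by decreasing bias, breaking ties by increasing index. Let $F$ be the prefix ending at the first position $i$ with $\langle x,e_i\rangle\ge h\|x\|$, or the whole list if there is none.

If $J\notin F$, the replacement at $J$ cannot beat $i$. If in addition $J$ was not the answer, the answer is unchanged.

For a fixed call and an integer $s$, $\Pr(|F|>s)\le e^{-ps}$. The strategy has at most $K^n$ possible calls. Take $s=\lceil(n+1)\log K/p\rceil$. With probability at least $1-1/K$, all their prefixes have size at most $s$. The calls actually made then exclude at most $n(s+1)$ values of $J$, and $1+n(s+1)\le5n^2\log K/p$. ∎

**Parts (c) and (d).** In the *reference environment*, all embeddings are i.i.d. uniform on the sphere of radius $R$. Use the following parameters.

| Part | $\gamma$ | $p$ | $\psi$ |
|---|---|---|---|
| (c) | $1/2$ | $3^{-d}$ | $1$ |
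| (d) | $1/(2\sqrt d)$ | $3/32$ | $18q\Lambda/d$ |

In both cases $pK\ge T^8$. Put $\kappa=\gamma R\sqrt d/(3\sqrt\Lambda)$. The hypotheses imply $R\sqrt\psi\le\kappa\le1/2$.

The *true environment* draws a reference list and replaces one uniformly chosen item by

$$v_t=\kappa(\theta-m_t).$$

It computes $m_t$ from the earlier calls, answers, recommendations and rewards as if they came from the reference environment. It uses $m_t=0$ if they are impossible there. Since $\|v_t\|\le1$, Assumption 1 holds.

Couple the two environments, and treat the recommendation as one more call with head zero and a single permitted item. In the reference environment, the heads of round $t$ are conditionally independent of $\theta$ given the past. By (8), each satisfies $\langle x,v_t\rangle\le\gamma R\|x\|$ except with probability $T^{-9}$.

Apply Lemma 7 with $h=\gamma R$ and $n=q+1$, and take a union bound over rounds. With probability at least $1-T^{-3}$, the two interactions coincide and the replaced item is never recommended. With expectations taken in the reference environment,

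$$R_T\ge\sum_t\big(\mathbb E\langle\theta,v_t\rangle-\mathbb E\langle m_t,a_t\rangle\big)-2T^{-2}.$$

We have $\mathbb E\langle\theta,v_t\rangle=\kappa(\mathbb E\|\theta\|^2-\mathbb E\|m_t\|^2)\ge0.39\kappa$. By Cauchy–Schwarz, $\mathbb E\langle m_t,a_t\rangle\le0.1R\sqrt\psi\le0.1\kappa$. Thus $R_T\ge\kappa T/4$, and substituting the parameters proves both parts.

**Part (e).** Let $\theta$ be uniform on the unit sphere. Put $R=2\sqrt d$ and $\varepsilon=(d/(400T))^{1/6}$. In each round, draw $y\sim\mathcal N(0,\mathbf I)$ and set

$$e_1=-e_2=\begin{cases}y/R&\text{if }|\langle\theta,y\rangle|\le\varepsilon\text{ and }\|y\|\le R,\\ T^{-3}y/\|y\|&\text{otherwise.}\end{cases}$$

Rewards are $\pm1$. A permitted call reveals only the sign of $\langle x,y\rangle$.

Since $\Pr(\|y\|>R)\le T^{-3}$, we may take the two mean rewards to be $\pm\phi(\langle\theta,y\rangle)/R$, where $\phi(u)=u\mathbf 1\{|u|\le\varepsilon\}$. By coupling, this changes the regret by $O(1/T)$. We also help the agent by revealing $\langle x,y\rangle$ itself at each call.

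Given $\theta$ and the observations, $\langle\theta,y\rangle$ has a law $\mathcal N(\mu_t,s_t^2)$. Here $\mathbb E\mu_t^2\le1$, and $s_t$ is the distance from $\theta$ to the span of the round's heads. When $s_t\ge1/2$, this law has a $1$-Lipschitz density. As $\phi$ is odd, the conditional mean reward is then at most $\varepsilon^3/R$ in absolute value.

Compare this with the experiment in which rewards are fair coins. There the span has dimension at most $d/2$ and is independent of $\theta$, so $\Pr(s_t<1/2)\le e^{-d/C}\le T^{-3}$. By the chain rule, the KL divergence of that experiment with respect to ours is at most

$$T\varepsilon^6/R^2+T^{-2}\le0.02.$$

The inequalities of Pinsker and Chebyshev show that, in each round of our environment, $s_t\ge1/2$ and $|\mu_t|\le2$ hold together with probability at least $1/2$. On this event the density is at least $1/C$ on $[-\varepsilon,\varepsilon]$. The conditional regret is therefore at least $(\varepsilon^2/C-\varepsilon^3)/R$. Since $\varepsilon\le d^{-1/3}$ is small,

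$$R_T\ge\frac{T\varepsilon^2}{CR}\ge\frac{d^{-1/6}T^{2/3}}{C}.\qquad∎$$
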